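\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{tcolorbox}
\usepackage[colorlinks,linkcolor=magenta,citecolor=teal]{hyperref}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tv}{\mathsf{TV}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\lift}{\mathsf{lift}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Optimal Hypothesis Selection via the Posterior Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Hypothesis Selection}, a learner knows distributions $q_1,\ldots,q_n$, sees samples from an unknown distribution $p$, and must return a distribution whose total variation distance from $p$ is comparable to $\opt=\min_i\tv(p,q_i)$. Bousquet, Braverman, Efremenko, Kol, and Moran (\emph{FOCS '21}) proved that the best possible guarantee, $2\cdot\opt+\eps$, is attainable at constant confidence with $\tilde O(\log n/\eps^2)$ samples. Two works from 2026 used multiplicative weights to obtain the sharp bound $O(\log(n/\delta)/\eps^2)$ at confidence $1-\delta$.

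We give a short proof of the sharp bound: any number of samples above $2\ln(n/\delta)/\eps^2$ suffices, for a deterministic learner on an arbitrary measurable domain. The minimax theorem lets us assume that $p$ is drawn from a known prior. The \emph{average of the successive posterior means} then succeeds, by two applications of Azuma's inequality to the same sequence of bits. The proof involves no online learning algorithm and no regret or progress analysis.
\end{abstract}

\section{Introduction}

\emph{Hypothesis selection} asks how well one can approximate an unknown distribution $p$ on a domain $\X$, given independent samples from $p$ and a list $\Q=\{q_1,\ldots,q_n\}$ of candidates. No candidate need equal $p$, so the error is compared with $\opt=\min_i\tv(p,q_i)$, where $\tv$ is the total variation distance. The class $\Q$ is \emph{$\alpha$-learnable with sample complexity} $m(n,\eps,\delta)$ if some learner, given that many samples from any $p$, returns with probability at least $1-\delta$ a distribution $q$ with $\tv(p,q)\le\alpha\cdot\opt+\eps$. The output may lie outside $\Q$.

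\paragraph{Which guarantees are achievable?}
Yatracos \cite{Yat85} (see also \cite{DL01}) achieved $\alpha=3$ with $O(\log(n/\delta)/\eps^2)$ samples. Bousquet, Kane, and Moran \cite{BKM19} achieved $\alpha=2$ with a number of samples polynomial in $n$. No smaller factor is possible with a sample size independent of $\X$ \cite{CDSS14,BKM19}. The main theorem of Bousquet, Braverman, Efremenko, Kol, and Moran \cite[Theorem~1]{BBEKM21} is that every class of size $n$ is $2$-learnable with sample complexity
\begin{equation}\label{eq:old}
\tilde O\left(\frac{\log n\cdot\min(\log n,\log(1/\delta))+\log(1/\delta)}{\eps^2}\right).
\end{equation}
Recently, Kale, Shaeiri, and Talwar \cite{KST26} and, independently, Aamand, Aliakbarpour, Chen, Silwal, Stevens, and Zou \cite{AACSSZ26} improved \eqref{eq:old} to the optimal $O(\log(n/\delta)/\eps^2)$, with efficient algorithms.

\paragraph{How hard must the proof be?}
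The factor $3$ follows from a concentration inequality and a union bound. The three proofs of the factor $2$ with logarithmic sample complexity all design an iterative optimization procedure and bound its rate of convergence. We show that this is unnecessary. After one application of the minimax theorem, the factor $2$ also follows from a concentration inequality and a union bound.

\subsection{Our Results}

\begin{theorem}\label{thm:main}
Let $q_1,\ldots,q_n$ be distributions on a measurable space $\X$, let $\eps,\delta\in(0,1)$, and let $m$ be an integer with
\[
m>\frac{2\ln(n/\delta)}{\eps^2}.
\]
There is a deterministic learner that, given $m$ independent samples from any distribution $p$ on $\X$, returns a distribution $q$ such that $\tv(p,q)\le2\cdot\opt+\eps$ with probability at least $1-\delta$.
\end{theorem}

This implies the main theorem of \cite{BBEKM21}, with both the factor $\min(\log n,\log(1/\delta))$ and the hidden logarithms removed from \eqref{eq:old}. Up to the constant, the bound is that of \cite{KST26,AACSSZ26}. Our contribution is the proof.

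\subsection{Our Technique}

We treat the whole learning problem as one zero-sum game, in which one side chooses a learner and the other chooses $p$. By the minimax theorem it is enough to answer each \emph{known} prior over $p$. For a known prior nothing has to be optimized. The learner writes down the conditional distribution of each sample given the earlier ones and outputs the average, without even looking at $\Q$. The analysis of this rule (Lemma~\ref{lem:bayes}) takes half a page.

\paragraph{Comparison with earlier proofs.}
The argument of \cite{BBEKM21} passes through a primal and a dual geometric game and solves the latter by maximizing entropy. It then adds a multi-scale sampling scheme, and a verification stage for very small $\delta$.

The simplest earlier proof that we know is the ``ideal algorithm'' of \cite[\S\S2.1--2.3]{KST26}; the approach of \cite{AACSSZ26} is closely related. It runs multiplicative weights over the distance constraints and a constraint on the total mass. Each round takes a best response to the current weights, which is an unnormalized weighted quantile of the $q_i$, together with subgradients that certify its optimality. The resulting gains are rescaled and estimated from one sample. A regret bound is combined with martingale concentration, and the averaged iterate is normalized.

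Part of that structure serves efficiency, and on a finite domain one could avoid the rescaling and normalization by optimizing over the simplex. Three components would remain: a duality argument that supplies each round's iterate and tests, the weights with their regret bound, and martingale concentration. We keep the concentration inequality and use duality once, in its textbook form. The weights, the regret bound, and the construction of best responses and their subgradients all disappear. What they were needed to enforce holds here by the definition of conditional probability.

\subsection{Additional Discussion of the Model}

\paragraph{The domain.}
In \cite{BKM19,BBEKM21} the validity of the minimax theorem is a standing assumption on $\X$ and $\Q$, and in \cite{KST26} the domain is countable. We need neither assumption: we use the minimax theorem only in finite dimension and reach general domains by rounding.

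\paragraph{Computation.}
Like the theorem of \cite{BBEKM21}, Theorem~\ref{thm:main} concerns only the number of samples. Our learner is a finite lookup table that solves a convex feasibility problem of exponential size. We do not claim that it is efficient, as the learners of \cite{KST26,AACSSZ26} are, or that it can be run with few rounds of statistical queries, as the learner of \cite{BBEKM21} can.

\subsection{Additional Related Work}

The goal \eqref{eq:good} below is due to \cite{BKM19}. Testing the current guess against every $q_i$ on one fresh sample, controlling the errors by a martingale inequality, and averaging the guesses are features that we share with \cite{KST26,AACSSZ26}.

\paragraph{Forecasting and Bayes rules.}
Reducing worst-case estimation to Bayesian estimation goes back to Wald \cite{Wal50}. Our use of this reduction is modeled on Hart's minimax proof that calibrated forecasts exist \cite{FV98,Har22}, and on Sandroni's extension to general tests \cite{San03}. Their idea is that a forecaster who knows the adversary's mixed strategy can pass a test just by announcing the true conditional probabilities. The same duality is used to bound regret in \cite{AABR09}. The average of the Bayes predictive distributions is a classical estimator for Kullback--Leibler loss \cite{Bar87,YB99}. To our knowledge, these ideas have not previously been used to obtain the factor $2$ in hypothesis selection.

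\section{Proof Overview}

Call a distribution $q$ \emph{$\eps$-good} for $p$ if
\begin{equation}\label{eq:good}
\tv(q,q_i)\le\tv(p,q_i)+\eps\qquad\text{for all }i=1,\ldots,n.
\end{equation}
By the triangle inequality, such a $q$ is within $2\cdot\opt+\eps$ of $p$. A guess $r$ is $\eps$-good as soon as $r(F)\le p(F)+\eps$ for each of the $n$ sets $F=\{x:r(x)>q_i(x)\}$. Estimating $p$ on $n$ fixed sets would be easy. The obstacle is that these sets move with $r$, and hence with the data.

\paragraph{One count, two predictions.}
Make a sequence of guesses $r_1,\ldots,r_m$, where $r_t$ uses only the samples before $X_t$. Fix $i$, let $F_t=\{x:r_t(x)>q_i(x)\}$, and let $N$ count the times $t$ at which $X_t\in F_t$. However the guesses are made, $N$ concentrates around $\sum_tp(F_t)$. Now suppose that $p$ is drawn from a known prior, and take $r_t$ to be the conditional distribution of $X_t$ given the earlier samples. Then, for the same reason, $N$ also concentrates around $\sum_tr_t(F_t)$. So the two sums are close for every $i$, and by convexity the average guess is good.

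\paragraph{Removing the prior.}
The concentration argument really bounds an exponential moment. This moment is a convex function of the learner's outputs, so the minimax theorem gives a single deterministic learner that satisfies the same bound for every $p$.

\section{Preliminaries}

\subsection{Notation}

We write $\Delta(\X)$ for the set of distributions on $\X$, and $X_{<t}$ for $(X_1,\ldots,X_{t-1})$. The total variation distance is $\tv(p,q)=\sup_F\{p(F)-q(F)\}$, where $F$ ranges over measurable sets. It is a metric, it is convex in each argument, and it does not increase when the same (possibly randomized) map is applied to both distributions. On a finite domain the supremum is attained at $F=\{x:p(x)>q(x)\}$.

\subsection{Two Classical Tools}

The first tool is the exponential form of Azuma's inequality.

\begin{lemma}[\cite{Hoe63,Azu67}]\label{lem:azuma}
Let $\cG_0\subseteq\cdots\subseteq\cG_m$ be $\sigma$-algebras, and let $Z_t\in\{0,1\}$ be $\cG_t$-measurable for $t=1,\ldots,m$. Then for every $s\in\R$,
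\[
\Ex\exp\Bigl(s\sum_{t=1}^m\bigl(Z_t-\Ex[Z_t\mid\cG_{t-1}]\bigr)\Bigr)\le e^{s^2m/8}.
\]
\end{lemma}

The second is the minimax theorem for convex losses. We include the standard proof, which shows that nothing is required of the index set.

\begin{lemma}[\cite{BKS50,Fan57}]\label{lem:minimax}
Let $K\subseteq\R^d$ be nonempty, compact and convex, let $(R_\theta)_{\theta\in\Theta}$ be continuous convex functions on $K$, and let $c\in\R$. Suppose that for every finitely supported distribution $\pi$ on $\Theta$ there is $A\in K$ with $\Ex_{\theta\sim\pi}R_\theta(A)\le c$. Then there is $A\in K$ with $R_\theta(A)\le c$ for all $\theta\in\Theta$.
\end{lemma}

\begin{proof}
The sets $\{A:R_\theta(A)\le c\}$ are compact, so it suffices to treat $\Theta=\{1,\ldots,k\}$. The set $W=\{(R_1(A),\ldots,R_k(A)):A\in K\}+\R^k_{\ge0}$ is closed and convex. If it misses $(c,\ldots,c)$, then some nonzero $\pi\in\R^k$ has $\pi\cdot w>c\sum_j\pi_j$ for all $w\in W$. As $W$ is upward closed, $\pi\ge0$, and normalizing $\pi$ contradicts the hypothesis.
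\end{proof}

\section{A Zero-Sum Game from Hypothesis Selection}

Throughout this section the domain $\X$ is finite, and we fix $q_1,\ldots,q_n\in\Delta(\X)$ (not necessarily distinct), an integer $m\ge1$, and $\eps>0$. A \emph{learner} is a map $A:\X^m\to\Delta(\X)$.

\begin{proposition}\label{prop:finite}
There is a learner $A$ such that, for every $p\in\Delta(\X)$,
\[
\Pr_{X\sim p^m}\bigl[A(X)\text{ is not $\eps$-good for }p\bigr]\le ne^{-\eps^2m/2}.
\]
\end{proposition}

Consider the game in which a player chooses a learner $A$, an adversary chooses $p$, and the player pays
\begin{equation}\label{eq:risk}
R_p(A)=\sum_{i=1}^n\Ex_{X\sim p^m}\exp\Bigl(\eps m\bigl(\tv(A(X),q_i)-\tv(p,q_i)\bigr)\Bigr).
\end{equation}

\subsection{Solving the Game Against a Known Prior}

When the adversary announces a mixed strategy $\pi$, the player replies as in Figure~\ref{fig:bayes}.

\begin{figure}[ht]
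\begin{tcolorbox}
\begin{center}{\bf The Posterior-Mean Learner $A_\pi$}\end{center}
Given: a finitely supported prior $\pi$ on $\Delta(\X)$, and samples $X_1,\ldots,X_m$.

\smallskip
Consider the experiment that draws $P\sim\pi$ and then draws $X_1,\ldots,X_m$ independently from $P$.
\begin{enumerate}
\item For $t=1,\ldots,m$, let $r_t$ be the conditional distribution of $X_t$ given $X_{<t}$ in this experiment. Equivalently, $r_t=\Ex[P\mid X_{<t}]$.
\item Output $q=\frac1m(r_1+\cdots+r_m)$.
\end{enumerate}
\end{tcolorbox}
\caption{The reply to a known prior. After a prefix of probability zero, $r_t$ is an arbitrary fixed distribution.}
\label{fig:bayes}
\end{figure}

\begin{lemma}\label{lem:bayes}
Every finitely supported prior $\pi$ satisfies $\Ex_{P\sim\pi}R_P(A_\pi)\le ne^{\eps^2m/2}$.
\end{lemma}

\begin{proof}
All expectations refer to the experiment of Figure~\ref{fig:bayes}. Fix $i$, and put
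\[
F_t=\{x:r_t(x)>q_i(x)\},\qquad Z_t=\mathbf 1[X_t\in F_t].
\]
Then $\tv(r_t,q_i)=r_t(F_t)-q_i(F_t)$, while $\tv(P,q_i)\ge P(F_t)-q_i(F_t)$. Convexity gives $m\cdot\tv(q,q_i)\le\sum_t\tv(r_t,q_i)$, and so
\begin{equation}\label{eq:split}
m\bigl(\tv(q,q_i)-\tv(P,q_i)\bigr)\le\underbrace{\sum_{t=1}^m\bigl(r_t(F_t)-Z_t\bigr)}_{U}+\underbrace{\sum_{t=1}^m\bigl(Z_t-P(F_t)\bigr)}_{V}.
\end{equation}
The set $F_t$ is determined by $X_{<t}$. The sample $X_t$ has distribution $r_t$ given $X_{<t}$, and distribution $P$ given $(P,X_{<t})$. Hence
\[
\Ex[Z_t\mid X_{<t}]=r_t(F_t)\qquad\text{and}\qquad\Ex[Z_t\mid P,X_{<t}]=P(F_t).
\]
Apply Lemma~\ref{lem:azuma} with $\cG_t=\sigma(X_1,\ldots,X_t)$ and $s=-2\eps$, and again with $\cG_t=\sigma(P,X_1,\ldots,X_t)$ and $s=2\eps$. This bounds both $\Ex e^{2\eps U}$ and $\Ex e^{2\eps V}$ by $e^{\eps^2m/2}$. By \eqref{eq:split} and the inequality $ab\le(a^2+b^2)/2$,
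\[
\Ex\exp\Bigl(\eps m\bigl(\tv(q,q_i)-\tv(P,q_i)\bigr)\Bigr)\le\Ex\bigl[e^{\eps U}e^{\eps V}\bigr]\le e^{\eps^2m/2}.
\]
Summing over $i$ proves the lemma.
\end{proof}

\subsection{Removing the Prior}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
The set of learners $K=\Delta(\X)^{\X^m}$ is a finite product of simplices, so it is compact and convex. Each $R_p$ is continuous and convex on $K$, being a finite nonnegative combination of exponentials of continuous convex functions. By Lemmas~\ref{lem:bayes} and~\ref{lem:minimax}, one learner $A$ satisfies $R_p(A)\le ne^{\eps^2m/2}$ for all $p$. Whenever $A(X)$ is not $\eps$-good for $p$, one of the exponentials in \eqref{eq:risk} exceeds $e^{\eps^2m}$. By Markov's inequality, this has probability at most $e^{-\eps^2m}R_p(A)\le ne^{-\eps^2m/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

It suffices to output an $\eps$-good $q$ with probability at least $1-\delta$. Indeed, if $q_i$ is a candidate closest to $p$, then \eqref{eq:good} gives
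\[
\tv(p,q)\le\tv(p,q_i)+\tv(q,q_i)\le2\cdot\opt+\eps .
\]

\paragraph{Finite domains.}
Use Proposition~\ref{prop:finite}, noting that $ne^{-\eps^2m/2}<\delta$.

\paragraph{General domains.}
We round to a finite domain. Let $\eps_0=\sqrt{2\ln(n/\delta)/m}$ and $\eta=\eps-\eps_0>0$. Let $\mu=\frac1n\sum_iq_i$, and let $f_i:\X\to[0,n]$ be a density of $q_i$ with respect to $\mu$. Grouping points by the value of $(\lfloor f_i(x)/\eta\rfloor)_{i=1}^n$ partitions $\X$ into a finite set $\cC$ of measurable cells. For $\nu\in\Delta(\X)$, let $\nu'\in\Delta(\cC)$ be the distribution of the cell of a sample from $\nu$. For $r\in\Delta(\cC)$, let
\[
\lift(r)=\sum_{C\in\cC}r(C)\,\mu(\,\cdot\mid C),
\]
with the convention $\mu(\,\cdot\mid C)=\mu$ if $\mu(C)=0$. Neither $\nu\mapsto\nu'$ nor $\lift$ increases total variation distance. The density of $\lift(q_i')$ is obtained by averaging $f_i$ over each cell of positive $\mu$-measure. This changes $f_i$ by at most $\eta$, so $\tv(\lift(q_i'),q_i)\le\eta$.

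Replace each sample by its cell, and run the learner of Proposition~\ref{prop:finite} for $q_1',\ldots,q_n'$ with accuracy $\eps_0$. With probability at least $1-ne^{-\eps_0^2m/2}=1-\delta$, its output $r$ is $\eps_0$-good for $p'$. Return $q=\lift(r)$. On that event, for every $i$,
\[
\tv(q,q_i)\le\tv(r,q_i')+\eta\le\tv(p',q_i')+\eps_0+\eta\le\tv(p,q_i)+\eps .
\]
Thus $q$ is $\eps$-good for $p$, and the theorem follows. \qed

\end{document}
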